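# Confident Errors Can Be Controlled at the Root-n Rate in Any Dimension, but Not by Training Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Akazan et al. (2026) train classifiers by minimizing cross-entropy subject to a budget $\alpha$ on the Joint Confident-Wrong (JCW) probability. This constraint is discontinuous, and a model of small norm can overfit it. We show that a randomized adjustment of the confidence score repairs the overfitting. After the adjustment, the training JCW of any model in a norm-bounded class bounds its test JCW, up to a dimension-free error, at every threshold in $[1/2,1-\kappa]$ and on every subgroup in a given family. No margin or density assumption is made. We then determine the minimax error of the constrained problem for linear heads of norm $B$, up to logarithms. With $r=B^2/(\alpha n)$, it is $r^{1/4}$ for learners that return one linear head, $r^{1/3}$ for random mixtures of heads, and $r^{1/2}$ for unrestricted learners. Constrained training followed by the adjustment attains the last rate and meets the budget exactly.

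## 1 Introduction

A deployed classifier usually acts on its own when it is confident and defers otherwise. Its costly mistakes are therefore the confident ones. Akazan, Mugenga, Geletu, Ngnotchouye and Karambal (2026) turn this observation into a training principle. Their method, ReliableNet, minimizes the classification loss while bounding the probability of being both confident and wrong.

Their analysis leaves a basic question open: when does reliability on the training set carry over to new data? Their uniform bound has a slack of order $\sqrt{d\log n/n}$, where $d$ is the number of parameters. They list this dependence as a limitation. They also ask for subgroup guarantees, and for a joint treatment of threshold selection, checkpoint selection and certification.

The standard way to remove $d$ is to leave a margin at the threshold. A margin of width $\eta$ costs $O(\eta)$ in cross-entropy and leaves an error of order $1/(\eta\sqrt n)$, which gives the rate $n^{-1/4}$. We show that no other surrogate or optimizer improves this rate, even for linear heads.

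The rate does improve if the confidence is adjusted after training. Convex increasing functions of the confidence on errors generalize without dependence on $d$, whereas step functions do not. A mean-preserving random move of the log-confidence replaces a step cost by its convex envelope. On a correct prediction the cross-entropy is linear in the log-confidence, so the move is free. On a wrong prediction the cross-entropy increases with the confidence, so it can be treated as one more constraint.

This paper makes three contributions.

- **A transfer theorem.** A polynomial-time procedure turns any trained model into a predictor satisfying
$$\text{test JCW}\le(1+O(\eta))\,\text{training JCW}+O\Big(\frac{\Lambda}{\eta n}\Big),\qquad \text{test loss}\le\text{training loss}+O(\eta).$$
The first bound holds across thresholds and overlapping subgroups simultaneously. The capacity $\Lambda$ is norm-based and logarithmic in the number of subgroups (Theorem 4.3).
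- **The minimax rates.** We establish the three rates in the abstract, with matching dependence on $n$, $\alpha$ and $B$ (Theorem 5.1).
- **Necessity of the ingredients.** Post-processing the unconstrained minimizer can leave a constant error. For thresholds below $1/2$, no dimension-free guarantee exists (Propositions 5.2 and 5.3).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 proves the transfer theorem, Section 5 gives the minimax comparison, and Section 6 concludes.

## 2 State-of-the-Art

One line of work studies *sampled chance constraints*. The bounds of Luedtke and Ahmed (2008) and Campi and Garatti (2011) grow with the dimension. Margin bounds (Bartlett, 1998; Srebro et al., 2010) are dimension-free, and Lauer (2023) applies margins to scenario programs. These are the closest earlier guarantees. At a loss cost of $\eta$, they give a JCW slack of $\Lambda/(\eta^3n)$ where Theorem 4.3 gives $\Lambda/(\eta n)$.

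A second line studies *constrained learning and abstention*. Agarwal et al. (2018) and Cotter et al. (2019) return random mixtures of models to handle nonconvex constraints. Kalan et al. (2026) obtain minimax rates for abstention under error constraints in VC classes. Jiang (2026) obtains them for realizable learning with a reject option. Those rates are governed by shattering, and thresholded norm-bounded classes can shatter arbitrarily large sets.

A third line studies *post-processing*. Conformal risk control (Angelopoulos et al., 2024) secures feasibility on held-out data, but makes no comparison with the best feasible model. Omnipredictors for constrained problems (Hu et al., 2023) do make such a comparison, starting from a multicalibrated predictor. Here the starting point is an arbitrary trained model.

Several tools are borrowed. Mean-preserving randomization and convex order go back to Strassen (1965). The two-point move is the basic step of Chacon and Walsh (1976), and randomizing to reach a convex hull is familiar from ROC analysis (Provost and Fawcett, 2001). We also use Maurey's sampling argument (Pisier, 1981), chaining, multiplicative weights for packing (Plotkin et al., 1995) and Assouad's method.

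## 3 Problem Definition

### 3.1 Setup

Let $Z=(X,Y)\sim P$ with $Y\in\{1,\dots,K\}$. A model $\theta\in\Theta$ has logits $f_\theta(x)\in\mathbb R^K$, softmax probabilities $p_\theta(\cdot\mid x)$ and loss $\ell_\theta(z)=-\log p_\theta(y\mid x)$. We observe a training fold $Z_1,\dots,Z_n$ and a calibration fold $Z'_1,\dots,Z'_n$, all i.i.d., with $n\ge8$. We write $P$ for expectation and $P_n$ for the training average. All functions and suprema below are assumed measurable.

**Assumption 3.1 (Capacity).** There is $\mathfrak c\ge1$ with $\|f_\theta(x)\|_\infty\le\sqrt{\mathfrak c}$ for all $\theta,x$, and with the following property. For any $x_1,\dots,x_{2n}$ and any $h\ge1/n$, some set of at most $\exp(\mathfrak c/h^2)$ arrays approximates every $(f_\theta(x_i))_{i\le 2n}$ entrywise within $h$.

**Remark 3.2 (Examples).** Binary linear heads with $\|\theta\|\le B$, $B\ge1$ and $\|x\|\le1$ satisfy the assumption with $\mathfrak c=B^2\log(4n+1)$. This is the Perceptron argument of Zhang (2002). Start at $w=0$, and add $\pm hx_i$ whenever $|\langle\theta-w,x_i\rangle|>h$. With the appropriate sign, each step lowers $\|\theta-w\|^2$ by at least $h^2$, so there are at most $B^2/h^2$ steps.

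For ReLU networks on the unit ball, let $R\ge1$ bound $\sqrt{\text{depth}}$ times the product of the Frobenius norms of the layers. The Rademacher bound of Golowich et al. (2018) and the covering bound of Alon et al. (1997) give $\mathfrak c=O(KR^2\log^2(nR))$ at any width.

### 3.2 The Confident-Error Score

A *predictor* $Q$ is a possibly randomized map from inputs to probability vectors. For a weight $g:\mathcal X\to[0,1]$ and a threshold $\varepsilon$, define
$$L(Q)=\mathbb E[-\log Q(Y\mid X)],$$
$$\mathrm{JCW}_{g,\varepsilon}(Q)=\mathbb E\Big[g(X)\,\mathbf 1\big\{\max_kQ(k\mid X)>\varepsilon,\ \arg\max_kQ(k\mid X)\ne Y\big\}\Big].$$
The expectations include the coins of $Q$. Hats denote training averages. The weight $g\equiv1$ gives the JCW probability, with the strict inequality used in the encoding of Akazan et al. An indicator gives a subgroup, and a rescaled density ratio gives a covariate shift.

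For $\varepsilon\ge1/2$, the confident-wrong event of $\theta$ is $\{V_\theta>\log2\varepsilon\}$, where
$$V_\theta(x,y)=\max_{k\ne y}\log\big(2p_\theta(k\mid x)\big).$$
Both $V_\theta$ and $\ell_\theta$ are $2$-Lipschitz functions of the logits in the sup norm.

### 3.3 The Constrained Learning Problem

Fix $\kappa\in(0,1/2)$ and a finite list $\mathcal G$ of weights, with repetitions allowed. Given thresholds $\varepsilon_g\in[1/2,1-\kappa]$ and budgets $\alpha_g\in(0,1)$, the problem, assumed feasible, is
$$\mathrm{OPT}=\inf\{L(\theta):\theta\in\Theta,\ \mathrm{JCW}_{g,\varepsilon_g}(\theta)\le\alpha_g\ \text{for all }g\in\mathcal G\}.\tag{1}$$
With $\mathcal G=\{1\}$, this is the problem of Akazan et al. for cross-entropy, with the regularizer replaced by the restriction to $\Theta$.

## 4 Methodology

Fix $\rho\in(0,1)$ and $\eta$, with
$$\Lambda=(\mathfrak c+\log|\mathcal G|)\log^4(n/\rho),\qquad \sqrt{\Lambda/n}\le\eta\le1/2 .$$
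In this section $C$ denotes constants that depend only on $\kappa$.

### 4.1 Confidence Gates

Let $T=\log(2-\kappa)$, and let $\Gamma$ be the uniform grid on $[0,T]$ with $\lceil1/\eta\rceil$ intervals. Write $\lfloor a\rfloor_\Gamma$ for the largest grid point not exceeding $\max(a,0)$. Put $\psi(u)=-\log(2-e^u)$. The *costs* are
$$\varphi_0(x,u)=\frac{\psi(u)}{\psi(T)},\qquad \varphi_{g,s}(x,u)=g(x)\mathbf 1\{u>s\},$$
for $g\in\mathcal G$ and $s\in\Gamma\cap[0,\log(2-2\kappa)]$. We index them by $j$. Their number $m$ satisfies $\log(m+1)\le\log|\mathcal G|+C\log n$.

A *multiplier* is a vector $\lambda\ge0$ with $\sum_j\lambda_j\le1$. Set $\Phi_\lambda=\sum_j\lambda_j\varphi_j$, and define its convex envelope for $a\in[0,T]$ by
$$F_\lambda(x,a)=\min\{\mathbb E\,\Phi_\lambda(x,U):\ U\text{ is }\Gamma\text{-valued},\ \mathbb EU=a\}.\tag{2}$$
Extend it by $0$ for $a<0$ and by $F_\lambda(x,T)$ for $a>T$. Lemma A.1 collects its elementary properties.

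The *gate* $G_\lambda$ acts on $p=p_\theta(\cdot\mid x)$ as follows.

1. If $\max_kp_k\le1/2$, return $p$.
2. Otherwise let $v=\log(2\max_kp_k)$ and $a=(v-5\eta)_+$.
3. If $a\ge T$, set $U=a$. If $a<T$, draw $U$ from a minimizer of (2).
4. Give the top class probability $e^U/2$, and rescale the other classes proportionally.

The gate's expected cost on $z=(x,y)$ is
$$\bar\varphi_j(\lambda;z)=\mathbf 1\{V_\theta(z)>0\}\,\mathbb E\,\varphi_j(x,\min(U,T)).$$
Let $\bar V_\theta$ be $V_\theta$ clipped to $[0,T]$.

**Lemma 4.1 (Effect of a gate).** For all $\theta$, $\lambda$ and $z$:

(i) $\sum_j\lambda_j\bar\varphi_j(\lambda;z)=F_\lambda(x,V_\theta(z)-5\eta)$.

(ii) The expected loss of $G_\lambda$ on $z$ is at most $\ell_\theta(z)-\psi(\bar V_\theta(z))+\psi(T)\bar\varphi_0(\lambda;z)+5\eta$.

(iii) If $\varepsilon\in[1/2,1-\kappa]$ and $s=\lfloor\log2\varepsilon\rfloor_\Gamma$, then $\mathrm{JCW}_{g,\varepsilon}(G_\lambda)\le P\bar\varphi_{g,s}(\lambda;Z)$.

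*Proof.* If $V_\theta\le0$, both sides of (i) vanish. Otherwise $V_\theta=v$, and (i) follows from the choice of $U$.

For (ii), suppose first that $V_\theta\le0$. Either $p$ is unchanged, or $y$ is the top class and the expected loss rises by $v-\mathbb EU\le5\eta$. If $V_\theta>0$, the new loss is $\ell_\theta-\psi(v)+\psi(U)$. When $a<T$, use $\psi(v)\ge\psi(\bar V_\theta)$. When $a\ge T$, the loss does not rise, while $\bar V_\theta=T$ and $\bar\varphi_0=1$.

For (iii), no class other than the original top class receives probability above $1/2$. A confident error therefore requires $V_\theta>0$ and $U>\log 2\varepsilon$. The latter implies $\min(U,T)>s$. ∎

### 4.2 Uniform Concentration of the Envelopes

**Theorem 4.2 (Convex envelopes generalize).** Under Assumption 3.1, with probability at least $1-\rho/4$, every $\theta$ and every multiplier $\lambda$ satisfy
$$PF_\lambda(X,V_\theta-5\eta)\le(1+C\eta)\,P_nF_\lambda(X,V_\theta-\eta)+\frac{C\Lambda}{\eta n}.\tag{3}$$

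*Proof.* Fix $z_1,\dots,z_{2n}$. For each scale $h\ge\eta$ used below, fix a sup-norm $h$-net of the vectors $(V_\theta(z_i))_i$ of size at most $\exp(4\mathfrak c/h^2)$. For a given pair $(\theta,\lambda)$, write $V_i=V_\theta(z_i)$ and $F_i=F_\lambda(x_i,\cdot)$. Let $A=3/\kappa$.

*A local variance bound.* Subtracting $3\eta$ from a point of the $\eta$-net gives a vector $a$ with $V_i-4\eta\le a_i\le V_i-2\eta$. Define
$$y_i=F_i(a_i),\qquad D_i=\frac{F_i(a_i)-F_i(a_i-\eta)}{\eta},\qquad S=\sum_{i\le2n}(y_i+D_i).$$
Let $h\ge\eta$ and $b\in[a_i-6h,a_i]$. By Lemma A.1(i), the difference $F_i(a_i)-F_i(b)$ lies in $[0,6Ah]$. If $a_i\le T$, convexity also bounds it by $6hD_i$. If $a_i>T$, the Lipschitz property bounds it by $6Ahy_i$. Hence
$$\big(F_i(a_i)-F_i(b)\big)^2\le Ch^2(y_i+D_i).\tag{4}$$

*The chain.* Let $h_l=2^{-l}$ for $0\le l\le N=\lceil\log_2n\rceil$. If $h_l\ge\eta$, subtract $5h_l$ from a point of the $h_l$-net to obtain $a^l$ with $V_i-6h_l\le a_i^l\le V_i-4h_l$. Then $a_i^l\in[a_i-6h_l,a_i]$. If $h_l<\eta$, put $a^l=a$.

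By Lemma A.1(iii), there is a multiplier $\lambda^l$, the frequency vector of $4^l$ draws, such that
$$\sum_i\big(F_{\lambda^l}(x_i,a_i^l)-F_i(a_i^l)\big)^2\le Ch_l^2\log n\sum_iF_i(a_i^l)\le Ch_l^2S\log n .$$
Put $y_i^l=F_{\lambda^l}(x_i,a_i^l)$ and $y^{-1}=0$. Together with (4) and $\|y\|_2^2\le S$, this gives
$$\|y-y^l\|_2+\|y^l-y^{l-1}\|_2\le Ch_l\sqrt{S\log n}\qquad(0\le l\le N).$$
As $(\theta,\lambda)$ varies, the pair $(y^l,y^{l-1})$ takes at most $\exp\big(C(\mathfrak c+\log(m+1))/h_l^2\big)$ values.

*Random splitting.* Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, and set $\sigma_{n+i}=-\sigma_i$. For a fixed vector $\Delta$, Hoeffding's inequality gives $\Pr\{\langle\sigma,\Delta\rangle>2\|\Delta\|_2\sqrt u\}\le e^{-u}$. Take a union bound over all levels and pairs. With probability at least $1-\rho/8$, for all $(\theta,\lambda)$ and $l$,
$$\langle\sigma,y^l-y^{l-1}\rangle\le C\sqrt{S\log n\,\big(\mathfrak c+\log(m+1)+\log(n/\rho)\big)}.$$
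Cauchy–Schwarz gives $\langle\sigma,y-y^N\rangle\le C\sqrt{S\log n}$. Summing over the levels,
$$\langle\sigma,y\rangle\le C\sqrt{\Lambda S}\le\frac\eta2S+\frac{C\Lambda}\eta.\tag{5}$$

*Absorbing $S$.* We have
$$y_i-\tfrac\eta2(y_i+D_i)\ge(1-\tfrac\eta2)(y_i-\eta D_i)\ge(1-\tfrac\eta2)F_i(V_i-5\eta).$$
Also $y_i+\eta D_i\le(1+A\eta)F_i(a_i+\eta)$. This follows from convexity if $a_i+\eta\le T$, and from $D_i\le AF_i(T)$ otherwise. Therefore
$$y_i+\tfrac\eta2(y_i+D_i)\le(1+C\eta)F_i(V_i-\eta).$$
Substituting both bounds in (5),
$$(1-\tfrac\eta2)\sum_{\sigma_i=1}F_i(V_i-5\eta)\le(1+C\eta)\sum_{\sigma_i=-1}F_i(V_i-\eta)+\frac{C\Lambda}\eta.\tag{6}$$

*Symmetrization.* By exchangeability, (6) holds with probability at least $1-\rho/8$ when the right sum runs over the training fold and the left sum over an independent copy of it. Suppose the training fold admits a pair violating (3), and let $\mu$ be the left side of (3) for that pair. By Chebyshev's inequality, with conditional probability at least $1/2$ the corresponding average on the copy is at least
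$$\mu-\sqrt{2\mu/n}\ge(1-\eta)\mu-\frac1{2\eta n}.$$
If the constant in (3) is large enough, (6) then fails. So (3) fails with probability at most $\rho/4$. ∎

### 4.3 Solving the Constrained Problem

Each gate controls one weighted sum of costs. Multiplicative weights produces a mixture of gates that controls every cost separately.

**Algorithm 1 (Gate fitting).** The input is a model $\hat\theta$ and the two folds.

1. Set $\omega=\Lambda/(\eta^2n)\le1$. For each $j$, set $b_j=P_n\varphi_j(X,\lfloor V_{\hat\theta}\rfloor_\Gamma)$ and $w_j=1$.
2. For $i=1,\dots,n$, compute
$$\pi_j^i=\frac{w_j}{\sum_{j'}w_{j'}},\qquad\lambda_j^i=\frac{\omega\pi_j^i}{b_j+\omega},\qquad\xi_j^i=\frac\omega2\cdot\frac{\bar\varphi_j(\lambda^i;Z_i')+\omega}{b_j+\omega},$$
and then update $w_j\leftarrow w_j(1+\eta\xi_j^i)$ for every $j$.
3. Return the predictor $\hat Q$ that draws $i$ uniformly and applies $G_{\lambda^i}$ to $p_{\hat\theta}$.

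Each round computes one planar convex hull. The algorithm uses $O(n|\mathcal G|/\eta)$ operations, apart from evaluating the model and the weights.

**Theorem 4.3 (Transfer of training reliability).** Let Assumption 3.1 hold, and let $\hat\theta\in\Theta$ be chosen in any way that does not use the calibration fold. With probability at least $1-\rho$,
$$L(\hat Q)\le\hat L(\hat\theta)+C\eta,$$
and, simultaneously for all $g\in\mathcal G$ and all $\varepsilon\in[1/2,1-\kappa]$,
$$\mathrm{JCW}_{g,\varepsilon}(\hat Q)\le(1+C\eta)\,\widehat{\mathrm{JCW}}_{g,\varepsilon}(\hat\theta)+\frac{C\Lambda}{\eta n}.$$

*Proof.* Condition on $\hat\theta$ and on a training fold satisfying (3). Each $\lambda^i$ is a multiplier, and $\xi_j^i\in[0,1]$. Let $\mu_j^i$ be the mean of $\xi_j^i$ given the earlier rounds. Lemma 4.1(i), inequality (3) and Lemma A.1(ii) give
$$\sum_j\lambda_j^iP\bar\varphi_j(\lambda^i;Z)\le(1+C\eta)\sum_j\lambda_j^ib_j+C\eta\omega .$$
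Since $\sum_j\lambda_j^i(b_j+\omega)=\omega$, it follows that $\sum_j\pi_j^i\mu_j^i\le(1+C\eta)\omega/2$.

Round $i$ multiplies the total weight by $1+\eta\sum_j\pi_j^i\xi_j^i$. By Markov's inequality, with probability at least $1-\rho/4$ all final weights satisfy
$$\log w_j\le n\eta(1+C\eta)\omega/2+\log(4m/\rho).$$
For the reverse direction, use $(1+\eta\xi)^{-1}\le1-\eta\xi/(1+\eta)$ on $[0,1]$. It shows that $w_j^{-1}\exp\big(\frac\eta{1+\eta}\sum_i\mu_j^i\big)$, computed round by round, is a supermartingale. With probability at least $1-\rho/4$, for all $j$,
$$\frac\eta{1+\eta}\sum_{i\le n}\mu_j^i\le\log w_j+\log(4m/\rho).$$

Let $E_j=\frac1n\sum_iP\bar\varphi_j(\lambda^i;Z)$. Combine the last two displays and use $\log(4m/\rho)\le C\Lambda=Cn\eta^2\omega$. This gives $(E_j+\omega)/(b_j+\omega)\le1+C\eta$, and therefore
$$E_j\le(1+C\eta)b_j+\frac{C\Lambda}{\eta n}\qquad\text{for all }j.\tag{7}$$

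*Reliability.* Let $s=\lfloor\log2\varepsilon\rfloor_\Gamma$. If $\lfloor V\rfloor_\Gamma>s$, then $V>\log2\varepsilon$. Hence $b_{g,s}\le\widehat{\mathrm{JCW}}_{g,\varepsilon}(\hat\theta)$. Lemma 4.1(iii) and (7) give the second claim.

*Loss.* The function $\ell_\theta-\psi(\bar V_\theta)$ is $C$-Lipschitz in the logits and equals $\log K$ at zero logits. Its range therefore has length at most $C\sqrt{\mathfrak c}$, and its log-covering numbers are at most $C\mathfrak c/h^2$ for $h\ge C/n$. Apply Dudley's entropy bound and McDiarmid's inequality. With probability at least $1-\rho/4$,
$$\sup_\theta\,(P-P_n)\big[\ell_\theta-\psi(\bar V_\theta)\big]\le C\sqrt{\mathfrak c/n}\,\Big(\log n+\sqrt{\log(4/\rho)}\Big)\le C\eta .$$
By (7), $\psi(T)E_0\le P_n\psi(\bar V_{\hat\theta})+C\eta$. Inserting both bounds in Lemma 4.1(ii) gives the first claim. ∎

**Remark 4.4 (Selection).** The checkpoint $\hat\theta$ may be selected using the training fold or a separate selection fold, and it need not be optimal. The threshold may be selected after seeing all the data.

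**Corollary 4.5 (Exact feasibility).** Let $\alpha=\min_g\alpha_g$, and suppose $\eta:=\sqrt{\Lambda/(\alpha n)}\le1/2$. Let $\hat\theta$ minimize $\hat L$ to within $\eta$, subject to $\widehat{\mathrm{JCW}}_{g,\varepsilon_g}\le(1+\eta)\alpha_g$ for all $g$. Then a post-processing $Q$ of $\hat\theta$ satisfies, with probability at least $1-3\rho$,
$$\mathrm{JCW}_{g,\varepsilon_g}(Q)\le\alpha_g\ \text{ for all }g\in\mathcal G,\qquad L(Q)\le\mathrm{OPT}+C\sqrt{\frac\Lambda{\alpha n}}.$$

*Proof.* Fix $\theta^*$ feasible for (1) with $L(\theta^*)\le\mathrm{OPT}+\eta$. By Chernoff's bound, it violates an empirical constraint with probability at most $|\mathcal G|e^{-\Lambda/3}\le\rho$. By Hoeffding's inequality, $\hat L(\theta^*)\le L(\theta^*)+C\eta$ with probability at least $1-\rho$.

Since $\Lambda/(\eta n)=\eta\alpha$, Theorem 4.3 gives $L(\hat Q)\le\mathrm{OPT}+C\eta$ and $\mathrm{JCW}_{g,\varepsilon_g}(\hat Q)\le(1+C_1\eta)\alpha_g$ for a constant $C_1$. With probability $C_1\eta/(1+C_1\eta)$, cap the top probability of $\hat Q$ at $1/2$ and rescale the others. A capped output is never confident, and its loss is larger by at most $\log2$. ∎

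## 5 Minimax Comparison

We now take $Y\in\{\pm1\}$, $X$ in the unit ball of $\mathbb R^d$, and a single constraint with $g\equiv1$. The benchmark class consists of the logits $\langle\theta,x\rangle$ with $\|\theta\|\le B$. Fix $\varepsilon\in(1/2,1)$, and put $t=\log\frac\varepsilon{1-\varepsilon}$ and $\ell(a)=\log(1+e^{-a})$. The loss is $\ell(y\langle\theta,x\rangle)$, and a confident error means $-y\langle\theta,x\rangle>t$. Constants now depend only on $\varepsilon$.

Define
$$\mathrm{err}(Q)=\max\{L(Q)-\mathrm{OPT},\ \mathrm{JCW}(Q)/\alpha-1,\ 0\}.$$
The *minimax error* is the infimum of the bounds on $\mathrm{err}$ that a learner with $n$ examples can guarantee, with probability $0.9$, for every $P$. We compare three kinds of output:

- $\mathcal E_{\rm one}$ allows one linear head of any norm. This covers ReliableNet with a linear head and any surrogate, with or without temperature scaling.
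- $\mathcal E_{\rm mix}$ allows a distribution over such heads, sampled independently of the input. This covers randomized primal-dual iterates.
- $\mathcal E_{\rm all}$ allows any predictor.

### 5.1 The Three Rates

**Theorem 5.1 (Minimax errors).** There are $\alpha_0,C>0$ such that the following holds. Let $\alpha\le\alpha_0$, $2\log(1/\alpha)\le B\le\sqrt{\alpha n}$ and $d\ge n$. With $r=B^2/(\alpha n)$:

| Minimax error | Lower bound | Upper bound | Attained by constrained ERM with |
|---|---|---|---|
| $\mathcal E_{\rm one}$ | $r^{1/4}/C$ | $Cr^{1/4}\log^3n$ | a fixed temperature |
| $\mathcal E_{\rm mix}$ | $r^{1/3}/C$ | $Cr^{1/3}\log^3n$ | a random temperature |
| $\mathcal E_{\rm all}$ | $r^{1/2}/(C\log n)$ | $Cr^{1/2}\log^3n$ | Algorithm 1 |

*Proof of the upper bounds.* For the third row, split the sample in half and apply Corollary 4.5 and Remark 3.2, with $\kappa=1-\varepsilon$ and $\rho=1/30$. If $\eta>1/2$, return $\theta=0$.

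For the other rows, let $\hat\theta$ minimize $\hat L$ over the ball subject to $\widehat{\mathrm{JCW}}\le\alpha(1+10\sqrt r)$. Chebyshev's inequality makes the population optimum empirically feasible with probability $0.99$. The standard Rademacher bound then gives $L(\hat\theta)\le\mathrm{OPT}+CB/\sqrt n$ with probability $0.98$.

Write $W=-Y\langle\theta,X\rangle-t$. We use the following case of Theorem 1 of Srebro et al. (2010). If $\phi:\mathbb R\to[0,1]$ has an $H$-Lipschitz derivative, then with probability at least $1-\rho$, for all $\|\theta\|\le B$ and $q\in(0,1]$,
$$P\phi(W)\le(1+q)P_n\phi(W)+C\,\frac{HB^2\log^3n+\log(1/\rho)}{qn}.\tag{8}$$
Below we take $\theta=\hat\theta$, and divide a failure probability of $0.01$ equally among the $O(\log n)$ uses of (8).

Let $\chi$ rise from $0$ to $1$ on $[0,1]$ as $3s^2-2s^3$, and be constant on either side. The head $\theta_h=t\hat\theta/(t+h)$ has $\mathrm{JCW}(\theta_h)\le P\chi(W/h)$. By convexity, $L(\theta_h)\le L(\hat\theta)+h/t$. Applying (8) with $q=h\le1$ gives
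$$\mathrm{err}(\theta_h)\le C\big(h+\sqrt r+rh^{-3}\log^3n\big).$$
The choice $h=r^{1/4}$ proves the first row.

For the second row, let $h_j=4^jh$, and let $J$ be the first index with $h_J\ge1$. Draw $I\in\{1,\dots,J+1\}$ with $\Pr\{I>j\}=q_j=8^{-j}$ for $0\le j\le J$. Use $\theta_{h_I}$ if $I\le J$, and the zero head otherwise. The added loss is at most $C\,\mathbb Eh_I\le Ch$.

Put $\chi_j=\chi(W/h_j)$ for $j\le J$, and $\chi_{J+1}=0$. Each difference $\chi_j-\chi_{j+1}$ is nonnegative, with $H\le7/h_j^2$. Applying (8) with $q=q_j$,
$$\mathrm{JCW}\le\sum_{j=0}^J(1-q_j)P(\chi_j-\chi_{j+1})\le P_n\chi_0+\sum_{j=0}^J\frac{CB^2\log^3n}{h_j^2q_jn}\le\widehat{\mathrm{JCW}}(\hat\theta)+\frac{CB^2\log^3n}{h^2n}.$$
The choice $h=r^{1/3}$ proves the second row. ∎

*Proof of the first two lower bounds.* We describe features of norm at most $2$ and heads $\vartheta$. Halving the features and setting $\theta=2\vartheta$ restores the normalization. Let
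$$\gamma=\frac1{1+e^{t+1}},\qquad\lambda=\frac{\gamma\min(1,t)}8,\qquad k=\Big\lfloor\frac{B^2}{16h^2}\Big\rfloor,$$
where the remaining parameters are as follows:

- For one head, $h=r^{1/4}/4$, $\mu=\alpha$ and $\delta=h$.
- For mixtures, $h=r^{1/3}/8$, $\mu=2\alpha h$ and $\delta=1/2$.

In both cases $\mu\le\alpha$, $\mu\delta=\alpha h$, $8n\mu\delta^2\le k$ and $k<d$. For $\sigma\in\{\pm1\}^k$, define $P_\sigma$ by these atoms.

| Feature | Label | Mass |
|---|---|---|
| $e_0+se_i$, for $1\le i\le k$, $s=\pm1$ | $-1$ | $\mu(1+\delta s\sigma_i)/(2k)$ |
| $2e_0$ | $-1$ | $\alpha-\mu(1-\delta)/2$ |
| $te_0/(t+h)$ | $-1$ | $2\alpha/\lambda$ |
| $e_0$ | $+1$ | the remainder |

The negative labels have total mass $\nu\le(2+2/\lambda)\alpha$. Take $\alpha_0$ small enough that $\nu\le\gamma/6$, $(t+3)\alpha\le\lambda/16$ and $B\ge4(t+1)$.

The head $\vartheta^*=(t+h)e_0-h\sum_i\sigma_ie_i$ satisfies $2\|\vartheta^*\|\le B$. It is confidently wrong exactly at $2e_0$ and at the lighter atom of each pair. Its JCW is therefore $\alpha$, and $\mathrm{OPT}\le L(\vartheta^*)$.

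*Loss of an arbitrary head.* Write $u=\vartheta_0$. Let $\tilde L(u)$ be the loss of $ue_0$ after the total mass of the pairs is reduced to $(1-\delta)\mu$, without renormalizing. Convexity within each pair gives $L(\vartheta)\ge\tilde L(u)$. Since $\ell$ is $1$-Lipschitz and $\ell(-t-h)\le t+2$,
$$L(\vartheta^*)\le\tilde L(t+h)+\mu\delta(t+2)+\mu h\le\tilde L(t+h)+\lambda h/16 .$$
For $u\le t+h$ we have $\tilde L'(u)\le-(1-\nu)\gamma+2\nu\le-\gamma/2$. In particular $L(\vartheta^*)\le1$.

*Reliability of an arbitrary head.* Let $M_\sigma(\vartheta)$ be the fraction of indices $i\ge1$ with $\sigma_i\vartheta_i\ge0$. If $u>t$, at least one atom in every pair is a confident error. The heavier atom is one whenever $\sigma_i\vartheta_i\ge0$. These observations give the following lower bounds.

| Range of $u$ | $L(\vartheta)-L(\vartheta^*)\ \ge$ | $\mathrm{JCW}(\vartheta)/\alpha-1\ \ge$ |
|---|---|---|
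| $u>t+h$ | $-1$ | $2/\lambda$ |
| $t<u\le t+h$ | $-\lambda h/16$ | $hM_\sigma$ |
| $t/2<u\le t$ | $\gamma h/2-\lambda h/16$ | $-\mu/(2\alpha)$ |
| $u\le t/2$ | $\gamma t/4+\gamma h/2-\lambda h/16$ | $-1$ |

For one head, every row gives $\mathrm{err}\ge\gamma hM_\sigma/4$.

For mixtures, $\mu/(2\alpha)=h$, and every row gives
$$L(\vartheta)-L(\vartheta^*)+\lambda\big(\mathrm{JCW}(\vartheta)/\alpha-1\big)\ge\lambda h\big(M_\sigma(\vartheta)-1/16\big).$$
Averaging over $\vartheta\sim Q$ yields $2\,\mathrm{err}(Q)\ge\lambda h(M_\sigma(Q)-1/16)$, where $M_\sigma(Q)$ is the mean of $M_\sigma(\vartheta)$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then
$$\mathrm{KL}(P_\sigma\|P_{\sigma'})=\frac{\mu\delta}k\log\frac{1+\delta}{1-\delta}\le\frac{4\mu\delta^2}k\le\frac1{2n}.$$
By Lemma A.2, for some $\sigma$ we have $M_\sigma\ge1/8$ with probability at least $1/7$. On that event $\mathrm{err}\ge h/C$ in both cases. ∎

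*Proof of the third lower bound.* Let $k=\lfloor B^2/(2\log^2(1/\alpha))\rfloor$ and $\delta=\sqrt{k/(8\alpha n)}\le1$. Let $X$ be uniform on $2k$ orthonormal vectors $e_{i,s}$, with $s=\pm1$. The label is $-1$ with probability $q_0=2\alpha$ when $s=\sigma_i$, and with probability $q_1=2\alpha(1+\delta)$ otherwise.

Let $\theta^*$ have logit $\log((1-q_0)/q_0)$ on the first kind of point and logit $t$ on the second. For small $\alpha_0$, it has norm at most $B$ and JCW equal to $\alpha$.

Let $\mathsf H$ be the binary entropy, and let $D(q)=\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(1-\varepsilon))$. For small $\alpha_0$ we have $1/C\le D(q_1)\le D(q_0)\le1$. Put $\beta=D(q_0)/(q_0(1+\delta/2))$, and consider the contribution to $L+\beta\,\mathrm{JCW}$ at a point with rate $q$.

- An output giving probability above $\varepsilon$ to $+1$ contributes at least $\mathsf H(q)+\beta q$.
- Any other output contributes at least $\mathsf H(q)+D(q)$.

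At each point, $\theta^*$ attains the smaller of these two values, and the other exceeds it by at least $D(q_0)\delta/(2+\delta)$. Let $M_\sigma(Q)$ be the probability that $Q$ uses the other type of output. Since $\beta\alpha\le1/2$, we obtain $\mathrm{err}(Q)\ge\delta M_\sigma(Q)/C$.

Flipping one $\sigma_i$ gives a divergence of at most $4\alpha\delta^2/k=1/(2n)$. Lemma A.2 yields $\mathcal E_{\rm all}\ge\delta/C$. The claim follows because $\log(1/\alpha)\le\log n$. ∎

### 5.2 Necessity of the Ingredients

The next result shows that post-processing cannot replace the training constraint.

**Proposition 5.2 (Post-processing alone).** In the setting of Theorem 5.1, there is a distribution on which every randomized function of the logit of the unconstrained population minimizer has $\mathrm{err}\ge1/C$.

*Proof.* Use the rescaled features above. Give $(e_0,+1)$ mass $1-2\alpha$, and give each of $(e_0\pm e_1,-1)$ mass $\alpha$. By symmetry and strict convexity, the unconstrained minimizer has the same logit on all three atoms.

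For small $\alpha_0$, the head $(t+3)e_0+3e_1$ is feasible. Its loss is at most $\ell(t)/10+2\alpha(t+7)$.

Suppose a rule that ignores the input confidently predicts $+1$ with probability $a$. Its JCW is at least $2\alpha a$, and its loss is at least $(1-2\alpha)(1-a)\ell(t)$. If $a\ge3/4$, then $\mathrm{err}\ge1/2$. Otherwise $\mathrm{err}\ge\ell(t)/10$ for small $\alpha_0$. ∎

Akazan et al. allow any threshold above $1/K$. Below $1/2$, every learner can be forced into a constant gap.

**Proposition 5.3 (Thresholds below one half).** Let $K\ge3$, $1/K<\varepsilon<1/2$ and $\tau>0$. There is $B$ such that, for every $n$ and every learner, some distribution on a Euclidean unit ball has the following properties. A linear head of Frobenius norm at most $B$ has $\mathrm{JCW}=0$ and $L\le\log2+\tau$. The learner's output $Q$ satisfies
$$\mathbb E\big[L(Q)+2\log(1/\varepsilon)\,\mathrm{JCW}(Q)\big]\ge\log(1/\varepsilon)-\tau .$$

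*Proof.* Let $X=(e_0+e_i)/\sqrt2$, with $i$ uniform on $\{1,\dots,N\}$. Let $Y=\sigma_i$ for a uniformly random $\sigma\in\{1,2\}^N$. The logits
$$f_k=b\,\mathbf 1\{k\le2\}+N^{-1/2}\,\mathbf 1\{k=\sigma_i\}$$
come from a head of squared norm $4b^2+2$. This head makes no errors, and its loss is at most $\log(2+Ke^{-b})$. Choose $b$ large.

On an unseen input, the label is uniform on $\{1,2\}$ and independent of the learner's output. An unconfident output loses at least $\log(1/\varepsilon)$. A confident output is wrong with probability at least $1/2$. Averaged over $\sigma$, the displayed expectation is therefore at least $(1-n/N)\log(1/\varepsilon)$. Take $N$ large and fix a suitable $\sigma$. ∎

## 6 Conclusion

A hard budget on confident errors can be met with excess cross-entropy of order $\sqrt{\Lambda/(\alpha n)}$, whatever the number of parameters. The guarantee extends to overlapping subgroups at logarithmic cost. For linear heads this rate is optimal up to logarithms, and learners that return a head or a mixture of heads are polynomially slower. Constrained training and post-processing thus serve different purposes. The first finds a useful score, and the second makes its training reliability hold on new data.

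**Limitations and future work.** Algorithm 1 is efficient, but Corollary 4.5 assumes that the nonconvex empirical problem has been solved. The gates are randomized and need not preserve coverage or calibration. Norm-based capacities can be large for practical networks, and the lower bounds are proved only for linear heads. The logarithmic gaps in Theorem 5.1 remain open.

## A Appendix

### A.1 Some Properties of the Envelope

**Lemma A.1.** Fix $x$ and a multiplier $\lambda$. Write $F=F_\lambda(x,\cdot)$, $\Phi=\Phi_\lambda(x,\cdot)$ and $A=3/\kappa$.

(i) *(Shape)* $F$ takes values in $[0,1]$. It is nondecreasing, convex on $(-\infty,T]$, and Lipschitz with constant $AF(T)$.

(ii) *(Domination)* $F(a-\eta)\le\Phi(\lfloor a\rfloor_\Gamma)$ for every real $a$.

(iii) *(Sampling)* Make $k$ independent draws, each giving index $j$ with probability $\lambda_j$ and no index otherwise. Let $\lambda'$ be the frequency vector. For every real $a$,
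$$\mathbb E\big(F_{\lambda'}(x,a)-F(a)\big)^2\le\frac{2\log(k|\Gamma|)+2}{k}\,F(a).$$

*Proof.* (i) On $[0,T]$, $F$ is convex, lies in $[0,1]$ and vanishes at $0$. It is therefore nondecreasing, and its extension by zero is convex.

Every cost satisfies $\varphi_j(x,u)\ge\varphi_j(x,T)(1-A(T-u))$ on $[0,T]$. For the step costs, this holds because $T-s\ge\kappa/2$. For $\varphi_0$, it holds because $\psi'\le2/\kappa\le A\psi(T)$. Taking expectations in (2) and using $F(T)=\Phi(T)$ gives $F(a)\ge F(T)(1-A(T-a))$. By convexity, no slope exceeds $AF(T)$.

(ii) The grid spacing is at most $\eta$, so $F(a-\eta)\le F(\lfloor a\rfloor_\Gamma)$. Also $F\le\Phi$ on $\Gamma$.

(iii) It suffices to treat $a\in[0,T]$. Write $\tilde F$ and $\tilde\Phi$ for the functions built from $\lambda'$. Let $U^*$ attain (2) for $\lambda$. Then $\tilde F(a)\le\mathbb E_{U^*}\tilde\Phi(U^*)$. The right side is an average of $k$ independent $[0,1]$-valued variables with mean $F(a)$. Hence $\mathbb E(\tilde F(a)-F(a))_+^2\le F(a)/k$.

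For the other side, put $\tau=2\log(k|\Gamma|)/k$. By Chernoff's lower-tail bound, with probability at least $1-1/k$ we have $\tilde\Phi\ge\Phi-\sqrt{\tau\Phi}$ on all of $\Gamma$. On this event, take any $\Gamma$-valued $U$ with mean $a$, and let $\mu=\mathbb E\Phi(U)\ge F(a)$. Jensen's inequality gives $\mathbb E_U\tilde\Phi(U)\ge(\mu-\sqrt{\tau\mu})_+$. This bound is nondecreasing in $\mu$, so $(F(a)-\tilde F(a))_+^2\le\tau F(a)$. Off the event, the same square is at most $F(a)$. Adding the three contributions proves the claim. ∎

### A.2 Assouad's Lemma

**Lemma A.2.** Let $\{P_\sigma:\sigma\in\{\pm1\}^k\}$ satisfy $\mathrm{KL}(P_\sigma\|P_{\sigma'})\le1/(2n)$ whenever $\sigma$ and $\sigma'$ differ in one coordinate. Let $M_\sigma(Q)=\frac1k\sum_im_i(Q,\sigma_i)$, where $m_i\in[0,1]$ and $m_i(Q,1)+m_i(Q,-1)\ge1$. For every learner using $n$ examples, there is $\sigma$ under which $M_\sigma(Q)\ge1/8$ with probability at least $1/7$.

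*Proof.* By Pinsker's inequality, neighboring sample distributions are within total variation distance $1/2$. Pairing neighbors shows that $m_i(Q,\sigma_i)$ has mean at least $1/4$ when $\sigma$ is uniform. So $\mathbb E_\sigma M_\sigma\ge1/4$ for some $\sigma$. Since $M_\sigma\le1$, the probability that $M_\sigma\ge1/8$ is at least $(1/4-1/8)/(7/8)=1/7$. ∎
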